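# Private Signals Steer Per-Signal No-Regret Players to Strict Equilibria on a Finite Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much money a mediator needs to steer no-regret players in a finite Bayesian game when she can also send private, adaptively chosen signals. Each player revises its response to a signal only when that signal arrives, and has regret $O(\sqrt\ell)$ on a signal received $\ell$ times. For every strict Bayes correlated equilibrium and every known horizon $T$, we obtain expected directness gap $O(T^{-1/2})$ with $O(\log\log T)$ signals and an expected total payment bounded independently of $T$. For every limit of strict equilibria, one finite paid phase followed by information alone gives convergence over the infinite horizon, with any prescribed probability below one. If the players run independent copies of an algorithm whose first action has full support, both results hold without payments. Finally, in a two-player investment game, we show that the order of the gap is optimal, that public signals require payments of order $\sqrt T$, and that a bounded budget requires $\Omega(\log\log T)$ signals when the players may share a counter.

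## I. Introduction

A mediator who wants learning agents to settle on an outcome can pay them or inform them. Payments are costly and signals are nearly free, so a basic question is how much of the money can be replaced by information.

Yorulmaz, Velicheti, Bastopcu and Başar [1] study this question for players who run a separate no-regret algorithm for each signal. Their mediator uses stationary public signals and a constant payment per round. The fraction of rounds off target, called the directness gap, is then $O(T^{-1/2})$. A preliminary information phase improves the constant in this bound, and they leave asymptotic gains from information design to future work.

We show that the order of the gap cannot be improved, but that private signals reduce the total payment to a constant. Our players satisfy two conditions, stated in Definition 1. The response to a signal changes only when that signal is received, and the regret on a signal is bounded in terms of how often it has been received. The mediator sees the states and the realized actions, and does not know the players' algorithms. For square-root regret, our results are as follows.

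1. For any strict Bayes correlated equilibrium (BCE) of any finite game, $O(K)$ signals give expected gap $O(T^{-1/2})$ at expected total payment $O(T^{2^{-K}})$. This holds up to $K\approx\log_2\log_2T$, where the payment is bounded (Theorem 1).
2. For any limit of strict BCEs, payments can stop forever after a fixed number of rounds, and play still converges to the target with probability at least $1-\delta$ (Theorem 2).
3. Against independent copies with a full-support first action, such as EXP3.P with the doubling trick, neither result needs any payment (Theorem 3).
4. In a two-player game, public signals cost $\Omega(\sqrt T)$ however many are used. Against players who share a counter, $m$ private signals cost $\Omega(T^{4^{-m}})$ for each fixed $m$, and a bounded budget needs $\Omega(\log\log T)$ signals (Theorem 4).

The idea is that a signal which is currently obeyed can do the work of a payment. We arrange signals in a tower of pools. A pool that misbehaves is retrained by occasionally matching it against the pool below. The lower pool is needed only in proportion to the mistakes of the upper one, so its own mistakes are of the order of the square root of that number. Only the bottom pool is ever paid.

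The closest work besides [1] is that of Zhang et al. [2], who introduced the steering problem, building on $k$-implementation [3]. They reach any pure Nash equilibrium with total payment $O(T^{3/4})$, and any BCE when advice is added. For a strict target, their device of compensating obedient players for the deviations of others costs $O(\sqrt T)$. They also prove that no finite budget suffices, even in a $2\times2$ coordination game, when players are constrained only by a bound on their total regret. Our results show that this barrier disappears for per-signal learners.

Per-signal regret is used for steering in unknown games in [4] and [5], again with polynomial total payments. We take from these papers the use of a new signal to obtain a new learner, and of a bonus of $2$ to make obedience dominant. Our two conditions are essentially the learner model of [5]. Table I summarizes the comparison.

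**Table I. Steering under square-root regret**

| Source | Target | Signals | Total payment | Gap |
|---|---|---|---|---|
| [1] | pure profile in an investment game | two, public | $O(T)$ | $O(T^{-1/2})$ |
| [2] | pure Nash equilibrium | none | $O(T^{3/4})$ | $O(T^{-1/4})$ |
| Thm. 4 | a strict Nash equilibrium | public, any number | $\Omega(\sqrt T)$ | at most $1/2$ |
| Thm. 1 | any strict BCE | $O(\log\log T)$, private | $O(1)$ | $O(T^{-1/2})$ |
| Thm. 3 (independent full-support copies) | any strict BCE | $O(\log\log T)$, private | $0$ | $O(T^{-1/2})$ |

Passing behavior along a chain of private types goes back to Rubinstein [6]. In static games the reach of such contagion is limited by conditions of risk-dominance type [7], [8]. We need no such condition and no supermodularity. Our matching rule is closer in spirit to Weber's experimental finding that a coordinated group can absorb newcomers who arrive slowly [9].

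## II. Problem Formulation

There are $n$ players with finite action sets $A_i$, and $A=\prod_iA_i$. The state lies in a finite set $\Theta$ and has a full-support prior $\psi$. Utilities are $u_i:A\times\Theta\to[0,1]$. At the start of round $t$, player $i$ holds a mixed action $x_{i,t}(s)$ for every signal $s$. The round proceeds as follows.

1. A state $\theta_t\sim\psi$ is drawn independently of the past and shown to the mediator.
2. The mediator chooses a signal $s_{i,t}$ and a payment rule $\nu_{i,t}:A\to[0,2]$ for each player. She may use the states, the past actions and private coins. We say that $s_{i,t}$ is *called*.
3. The players independently draw $a_{i,t}\sim x_{i,t}(s_{i,t})$.
4. Player $i$ earns $v_{i,t}(a_t)$, where $v_{i,t}=u_i(\cdot,\theta_t)+\nu_{i,t}$, and updates its mixed actions.

Signals are *public* if all players always receive the same one. Updates may depend on the whole history of play, but not on coins that the mediator has not revealed. Let $\mathcal F_t$ describe everything through round $t$, including the updates. Let $n_{i,s}(t)$ count the calls of signal $s$ of player $i$ up to round $t$.

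**Definition 1.** Let $C\ge1$ and $\rho\in[1/2,1)$. The players are *$(C,\rho)$-learners* if the following hold against every mediator.

**(L)** $x_{i,t+1}(s)=x_{i,t}(s)$ whenever $s\ne s_{i,t}$.

**(R)** For every player $i$, signal $s$, action $b\in A_i$ and bounded stopping time $\tau$,
$$\mathbb E\sum_{t\le\tau:\ s_{i,t}=s}\big[v_{i,t}(b,a_{-i,t})-v_{i,t}(a_t)\big]\le C\big(\mathbb E\,n_{i,s}(\tau)\big)^\rho .$$

For example, give each signal its own copy of EXP3.P, restarted in phases of $1,2,4,\dots$ calls. Condition (L) is immediate. A phase of length $2^j$, once begun, has expected regret $O(2^{j/2})$ against an adaptive adversary [10, Ch. 3]. This remains true if the phase is stopped early, since an adversary can set the remaining rewards to zero. Summing over phases and applying Jensen's inequality gives (R) with $\rho=1/2$.

**Definition 2.** An *outcome* is a distribution $\mu$ on $\Theta\times A$ with marginal $\psi$. Its *roles* are the pairs $(i,b)$ with $\mu(a_i=b)>0$. It is a *BCE* [11] if
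$$\mathbb E_\mu\big[u_i(b,a_{-i},\theta)-u_i(b',a_{-i},\theta)\mid a_i=b\big]\ge0$$
for every role $(i,b)$ and every $b'\ne b$. It is *$\kappa$-strict*, for $\kappa\in(0,1]$, if all these expectations are at least $\kappa$. It is *strict* if it is $\kappa$-strict for some $\kappa$, and *regular* if it is a limit of strict BCEs.

Given a target $\mu$, the mediator draws $d_t\sim\mu(\cdot\mid\theta_t)$ in each round. The directness gap and the total payment are
$$\Delta(T)=\frac1T\sum_{t\le T}\mathbf 1\{a_t\ne d_t\},\qquad P(T)=\sum_{t\le T}\sum_i\nu_{i,t}(a_t).$$
For a pure target, $\Delta(T)$ is the gap used in [1].

## III. Steering No-Regret Players on a Bounded Budget

Fix a $\kappa$-strict BCE $\mu$. Let $\mathcal R$ be its set of roles and $p$ the smallest probability of a role. Put $\eta=\kappa/(20n)$, and choose positive integers $L$ and $M$ with
$$\varepsilon:=(1-p\eta^2)^L\le\frac{\kappa}{64nL},\qquad M=\lceil L/\eta\rceil .\tag{1}$$

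A *pool* contains, for each role $(i,b)$, at least $M$ signals of player $i$ that are assigned to this role only. Such a signal *disobeys* when it is called and the player does not choose $b$. For each role, average the current disobedience probabilities of the pool's signals of that role. The *error* of the pool is the largest of these averages.

By (L), the error does not change while the pool is idle. Moreover, each average changes by at most $L/M\le\eta$ in $L$ rounds. This slow movement lets the mediator judge a pool from its recent actions.

> **Algorithm 1: Tower of height $K$**
>
> Take disjoint pools $1,\dots,K$ of unused signals, with $M$ signals per role. Mark them all *dirty*. Then repeat:
>
> 1. Select the smallest $k$ such that pool $k$ is *clean*. If there is none, select $k=K+1$.
> 2. Play a *block of type $k$*, consisting of $L$ rounds. In each round draw $d_t\sim\mu(\cdot\mid\theta_t)$. Independently for each player $i$, choose a pool as follows and send a uniformly random signal of role $(i,d_{i,t})$ from it.
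>    - If $k=1$, use pool $1$.
>    - If $2\le k\le K$, use pool $k$ with probability $1-\eta$ and pool $k-1$ otherwise.
>    - If $k=K+1$, use pool $K$ and pay $2$ to each player who obeys. No other payments are made.
> 3. Mark each of the pools $k-1$ and $k$ that lies in $\{1,\dots,K\}$ clean if none of its signals disobeyed in this block, and dirty otherwise.

In an unpaid block of type $k$, pool $k$ is the *host*. For use in Section IV, the analysis allows the following variations.

- Pool $1$ may have $qM$ signals per role, for an integer $q\ge1$.
- A block of type $K+1$ may be unpaid. It then uses an outside pool as host with probability $1-\eta$, and pool $K$ otherwise.
- Rounds that do not involve pools $1,\dots,K$ may be inserted before a block.
- The run may start at a bounded stopping time. It lasts $T$ rounds, unless it is stopped earlier between blocks.

Call a block *sound* if it is paid, or if its host has error at most $3\eta$ when the block starts. Let $N_k$ be the number of times type $k$ is selected, and $U_k$ the number of unsound blocks of type $k$. Let $D_k$ count the disobediences of pool $k$, and put $e_k=1+\mathbb ED_k$.

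We first show that disobedience in a sound block creates regret.

**Lemma 1.** *Suppose that round $t$ belongs to a sound block and that $s$ has role $(i,b)$. Conditionally on $\mathcal F_{t-1}$ and on $s$ disobeying in round $t$, the expectation of $v_{i,t}(b,a_{-i,t})-v_{i,t}(a_t)$ is at least $\kappa/2$.*

*Proof.* In a paid block the difference is at least $2-1=1$. Consider an unpaid block, and condition further on the action $b'\ne b$ taken. Given $d_{i,t}=b$, the signal and action of player $i$ are independent of the other draws of the round. Hence $(\theta_t,d_{-i,t})$ has law $\mu(\cdot\mid a_i=b)$, and the expected difference would be at least $\kappa$ if all opponents obeyed.

The host has error at most $4\eta$ throughout the block. So, given $(\theta_t,d_t)$, each opponent disobeys with probability at most $\eta+4\eta$. The difference lies in $[-1,1]$, and its expectation is therefore at least $\kappa-2\cdot5n\eta=\kappa/2$. ∎

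Next, we charge both the use of the pool below and the unsound blocks to disobediences.

**Lemma 2.** *For $1\le k\le K$, we have $N_{k+1}\le1+D_k$ and $\mathbb EU_k\le2\varepsilon e_k$.*

*Proof.* Pool $k$ takes part exactly in the blocks of types $k$ and $k+1$, and is marked anew after each of them. Type $k+1$ is selected only when pool $k$ is dirty. In that case either the pool has not yet taken part in a block, or it disobeyed in its most recent one. This proves the first bound.

Call a completed block *risky* if pool $k$ takes part in it and has error above $2\eta$ at its start. Whether a block is risky, including whether it will be completed, is determined when it starts. Throughout a risky block, some role of pool $k$ has average disobedience probability above $\eta$. In each round this role is drawn with probability at least $p$, and pool $k$ is then used with probability at least $\eta$. Thus pool $k$ ends the block clean with conditional probability at most $(1-p\eta^2)^L=\varepsilon$.

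Let $Z$ count the risky blocks after which pool $k$ is clean. There are at most $D_k$ other risky blocks, so $\mathbb EZ\le\varepsilon(\mathbb EZ+\mathbb ED_k)$. Since $\varepsilon\le1/2$, we get $\mathbb EZ\le2\varepsilon e_k$.

Now take an unsound block of type $k$. The previous block involving pool $k$ left it clean and, by (L), with error above $3\eta$. That block therefore began with error above $2\eta$, and is counted in $Z$. Different unsound blocks have different predecessors, so $U_k\le Z$. ∎

These two lemmas make the number of mistakes fall doubly exponentially down the tower.

**Proposition 1.** *There is a constant $c$, depending only on $n,|\mathcal R|,p,\kappa,C,\rho$, with the following property. If the players are $(C,\rho)$-learners and $\mathbb EU_{K+1}\le\varepsilon e_K$, then*
$$e_k\le c\,(q^2T)^{\rho^k}\qquad(1\le k\le K).$$

*Proof.* Apply (R) at the end of the run to each signal of pool $k$, with $b$ the action of its role. Let $R_k$ be the sum of the right-hand sides. Lemma 1 covers the sound blocks. In an unsound block, the pool's regret minus $\kappa/2$ times its number of disobediences is at least $-2nL$. Hence
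$$\frac\kappa2\,\mathbb ED_k\le R_k+2nL\,\mathbb E(U_k+U_{k+1}).$$
Set $e_{K+1}=0$. Lemma 2 and the hypothesis give $\mathbb E(U_k+U_{k+1})\le2\varepsilon(2e_k+e_{k+1})$. By (1),
$$e_k\le1+\frac2\kappa R_k+\frac{e_k}4+\frac{e_{k+1}}8.\tag{2}$$

For $k\ge2$, a signal of pool $k$ is called at most $L(N_k+N_{k+1})$ times. By Lemma 2, this has expectation at most $L(e_{k-1}+e_k)$. Therefore
$$R_k\le C|\mathcal R|ML\,(e_{k-1}^\rho+e_k^\rho).$$
The same bound holds for $k=1$ with $e_0:=q^2T$, because $R_1\le C|\mathcal R|qMT^\rho$ and $\rho\ge1/2$. With $\alpha=1+3C|\mathcal R|ML/\kappa$, inequality (2) now yields
$$e_k\le\alpha(e_{k-1}^\rho+e_k^\rho)+\frac{e_{k+1}}6\qquad(1\le k\le K).\tag{3}$$

Let $\beta=(3\alpha)^{1/(1-\rho)}$. Considering $x\ge\beta$ and $x<\beta$ separately shows that $\frac43\alpha x^\rho\le x/2+\beta$ for all $x\ge0$. We claim that
$$e_k\le2\alpha e_{k-1}^\rho+3\beta.\tag{4}$$
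This is trivial for $k=K+1$. If it holds for $k+1$, then (3) gives
$$e_k\le\alpha e_{k-1}^\rho+\tfrac43\alpha e_k^\rho+\tfrac12\beta\le\alpha e_{k-1}^\rho+\tfrac12e_k+\tfrac32\beta,$$
which is (4) for $k$.

Since $e_{k-1}\ge1$, we obtain $e_k\le(2\alpha+3\beta)e_{k-1}^\rho$. Iterating from $e_0$ proves the proposition with $c=(2\alpha+3\beta)^{1/(1-\rho)}$. ∎

Let $K(T)$ be the least $K\ge1$ with $T^{\rho^K}\le2$, so that $K(T)=O(\log\log T)$.

**Theorem 1.** *Let $\mu$ be a strict BCE of a finite game, and let $1\le K\le K(T)$. Algorithm 1 uses at most $KM|A_i|$ signals for player $i$. Against all $(C,\rho)$-learners it achieves*
$$\mathbb E\Delta(T)=O(T^{\rho-1}),\qquad \mathbb EP(T)\le2nLc\,T^{\rho^K},$$
*with constants independent of $T$ and $K$. In particular, $K=K(T)$ uses $O(\log\log T)$ signals and gives $\mathbb EP(T)\le4nLc$.*

*Proof.* Paid blocks are sound, so Proposition 1 applies with $q=1$. Each paid block costs at most $2nL$, and $\mathbb EN_{K+1}\le e_K$ by Lemma 2. This gives the payment bound. For the gap,
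$$T\,\mathbb E\Delta(T)\le\sum_{k=1}^Ke_k\le c\big(T^\rho+K(T)\,T^{\rho^2}\big)=O(T^\rho).\qquad∎$$

**Remark 1.** Algorithm 1 needs only $\mu$, $\kappa$ and $K$. It uses neither the constant $C$ nor the players' mixed actions.

## IV. One-Shot Inducement Framework

Theorem 1 fixes the horizon and may pay at any time. We now remove both restrictions, and also allow targets that are limits of strict BCEs. The top pool of one tower will serve as the outside host of the next.

**Theorem 2.** *Fix a regular BCE $\mu$, parameters $(C,\rho)$ and $\delta\in(0,1)$. There are a finite $T_0$ and a mediator with the following properties.*

- *She makes no payment after round $T_0$.*
- *She uses at most $\operatorname{polylog}(T)$ signals in the first $T$ rounds.*
- *Against all $(C,\rho)$-learners, with probability at least $1-\delta$, the empirical distribution of $(\theta_t,a_t)$ converges to $\mu$.*

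*Proof.* **Construction.** Choose a strict BCE $\mu^\circ$ so close to $\mu$ that it has all the roles of $\mu$. For $\xi\in(0,1]$, the mixture $(1-\xi)\mu+\xi\mu^\circ$ is strict and has the same roles as $\mu^\circ$. Let $\mu_0,\mu_1,\dots$ be such mixtures converging to $\mu$, and let a subscript $j$ denote the constants of Section III for $\mu_j$. By repeating terms of the sequence, we may assume that $1/\eta_j$, $1/p_j$, $L_j$, $M_j$ and $c_j$ are all $O(j+1)$.

For an integer $H\ge2$ to be chosen, put
$$Q_j=\lceil8c_jj^2/\delta\rceil,\qquad q_j=Q_{j+1}M_{j+1},\qquad H_j=2^jH,\qquad K_j=K(2q_j^2H_j).$$
Stage $j=0,1,\dots$ runs Algorithm 1 for $\mu_j$ with new pools, height $K_j$ and $q=q_j$. It lasts $\tau_j$ rounds, where $\tau_j$ is drawn privately and uniformly from $\{H_j,\dots,2H_j-1\}$.

In stage $0$, the blocks of type $K_0+1$ are paid. In stage $j\ge1$, the blocks of type $K_j+1$ are unpaid. Their host is pool $1$ of stage $j-1$, which we call the *reserve*. Payments therefore end by round $T_0=2H$. Stage $j$ uses a number of signals polynomial in $j$, and $O(\log T)$ stages begin by round $T$.

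**Failures.** Say that stage $j\ge1$ fails at its start if the reserve then has error above $\eta_j$. Otherwise, say that it fails on completing its $Q_j$-th block of type $K_j+1$. For the analysis, stop play at the first failure.

The reserve has at least $Q_jM_j$ signals per role, and is used for at most $Q_jL_j$ rounds of stage $j$ before a failure. Its error thus stays at most $2\eta_j$, and every block that it hosts is sound.

Define the *extended stage* by letting stage $j$ run for $2H_j$ rounds, still stopping at a failure. The actual stage consists of its first $\tau_j$ rounds, and $\tau_j$ is independent of the extended stage. Proposition 1 applies to the extended stage and gives $\mathbb EN_{K_j+1}\le2c_j$. By Markov's inequality, the probability that the first failure is of the second kind is at most
$$\sum_{j\ge1}\frac{2c_j}{Q_j}\le\sum_{j\ge1}\frac{\delta}{4j^2}<\frac\delta2 .$$

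Call a round *bad* if it contains a disobedience or does not belong to a block of type $1$. The extended stage has at most $D_1+L_j\sum_{k\ge2}N_k$ bad rounds. Their expected number is therefore at most
$$G_j:=2L_jK_jc_j(2q_j^2H_j)^\rho .$$

Let $Y_t$ be the error of pool $1$ after $t$ rounds of the extended stage, with $Y_t=0$ if play has been stopped by then. Round $t+1$ is bad with conditional probability at least $p_jY_t$. Hence $\sum_{t<2H_j}\mathbb EY_t\le G_j/p_j$, and so $\mathbb EY_{\tau_j}\le G_j/(p_jH_j)$. The probability that the first failure occurs at the start of a stage is thus at most
$$\sum_{j\ge0}\frac{G_j}{p_j\eta_{j+1}H_j}.\tag{5}$$
The $j$-th term is at most $\operatorname{poly}(j)\,H_j^{\rho-1}\log H_j$, for a polynomial that does not depend on $H$. Choose $H$ so that (5) is at most $\delta/4$. Then no failure occurs with probability at least $1-3\delta/4$.

**Convergence.** Since $\sum_jG_j/H_j<\infty$, the number of bad rounds in stage $j$ of the stopped play is almost surely $o(H_j)$. Stage $j\ge1$ begins after at least $H_j/2$ rounds. So, almost surely on the event of no failure, $a_t=d_t$ in all but $o(T)$ of the first $T$ rounds.

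During stage $j$, the conditional law of $(\theta_t,d_t)$ is $\mu_j$, and $\mu_j\to\mu$. The strong law for bounded martingale differences completes the proof. ∎

The following standard converse shows that the target must be a BCE.

**Proposition 2.** *For some $C$ there are $(C,1/2)$-learners with the following property. Suppose that, with positive probability, a mediator uses $o(T)$ signals, pays $o(T)$, and makes the empirical distribution converge to $\mu$. Then $\mu$ is a BCE.*

*Proof.* Give each signal a copy of the algorithm of Blum and Mansour [12], with doubling. Its mixed actions have swap regret $O(\sqrt\ell)$ on every bounded reward sequence of length $\ell$, so (L) and (R) hold. Summed over $o(T)$ signals, the swap regret is $o(T)$ by the Cauchy–Schwarz inequality. The martingale strong law then gives, for all $i,b,b'$,
$$\sum_{t\le T:\ a_{i,t}=b}\big[v_{i,t}(b',a_{-i,t})-v_{i,t}(a_t)\big]\le o(T).$$
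Payment rules are nonnegative and realized payments total $o(T)$, so the same holds with $u_i(\cdot,\theta_t)$ in place of $v_{i,t}$. Dividing by $T$ gives the BCE inequalities. The state marginal is $\psi$ by the strong law. ∎

**Remark 2.** Suppose that some strict BCE has every role that occurs in any BCE. Mixing with it shows that every BCE is regular. In such games, the outcomes for which the conclusion of Theorem 2 holds for all $C,\rho,\delta$ are exactly the BCEs.

This covers the investment game of [1] when $z>0$ and $z+y_B\ne0$. There, not investing yields $0$, investing alone yields $z$, and investing together yields $z+y_\theta$, with $y_B<0<y_G$. If $z+y_B>0$, investing is strictly dominant. If $z+y_B<0$, let both players invest in state $G$ and one uniformly chosen player invest in state $B$. This is a strict BCE with all four roles.

For algorithms such as EXP3.P, the randomness of the first action can replace the remaining payments.

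**Definition 3.** We call $(C,\rho)$-learners *independent copies with full-support start* if each player runs, for every signal, a separate copy of one algorithm with its own coins, and:

- the feedback of a copy in an unpaid round is a function of $(\theta_t,a_t)$;
- the first action of a copy has full support;
- on every fixed sequence of $\ell$ states and opponent actions, its expected regret against any fixed action is at most $C\ell^\rho$.

**Lemma 3.** *Consider such players, a role $(i,b)$ of a $\kappa$-strict BCE $\mu$, and $\zeta>0$. Using only new signals and no payments, the mediator can produce a signal of this role whose disobedience probability has expectation at most $\zeta$. The expected number of rounds needed is bounded. Both bounds hold conditionally on the past.*

*Proof.* Choose an integer $J$ with $CJ^{\rho-1}\le\kappa\zeta$. Suppose that a copy faces $J$ independent draws of $(\theta,a_{-i})$ from $\mu(\cdot\mid a_i=b)$. Its expected regret against $b$ is at least $\kappa$ times its expected number of disobediences. At a uniformly random call, it therefore disobeys with probability at most $\zeta$.

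The mediator draws $\ell$ uniformly from $\{0,\dots,J-1\}$, together with a *script* of $\ell$ such draws. In one attempt, she calls a new signal $s$ of player $i$ for $\ell$ rounds, and gives every other player a new signal in each round. The attempt succeeds if the states and the opponents' actions match the script. She repeats attempts with the same script until one succeeds.

By full support, the success probability is bounded below over the finitely many scripts. Success depends only on the states and on the first actions of other copies, so it is independent of the coins of $s$. The successful copy thus has exactly the law of a copy run on the script. Averaging over $\ell$ and the script gives the bound $\zeta$. ∎

**Theorem 3.** *Suppose that the players are independent copies with full-support start, and that the mediator knows $(C,\rho)$. Then she can achieve each of the following without payments.*

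*(a) For every strict BCE and horizon $T$, we have $\mathbb E\Delta(T)=O(T^{\rho-1})$ with $O(\log\log T)$ signals in expectation. The constants may depend on the first-action probabilities.*

*(b) For every regular BCE $\mu$ and $\delta\in(0,1)$, the empirical distribution converges to $\mu$ with probability at least $1-\delta$. Apart from an almost surely finite initial set, $\operatorname{polylog}(T)$ signals are used by round $T$.*

*Proof.* A pool assembled by Lemma 3 has expected error at most $|\mathcal R|\zeta$.

(a) Run Algorithm 1 with $K=K(T)$. Whenever type $K+1$ is selected, assemble a new pool with $M$ signals per role and $\zeta=3\eta\varepsilon/|\mathcal R|$, and let it host the block. Markov's inequality gives $\mathbb EU_{K+1}\le\varepsilon\,\mathbb EN_{K+1}\le\varepsilon e_K$, so Proposition 1 applies. Since $\mathbb EN_{K+1}\le2c$, these pools and their blocks add only $O(1)$ rounds and signals in expectation. The gap is then bounded as in Theorem 1.

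(b) In the proof of Theorem 2, replace stage $0$ by the assembly of a reserve with $Q_1M_1$ signals per role and $\zeta=\delta\eta_1/(4|\mathcal R|)$. This adds at most $\delta/4$ to the failure probability. To keep stopping times bounded, apply the estimates on the event that assembly ends by round $t_0$. They are uniform in $t_0$, so we may let $t_0\to\infty$. ∎

## V. Lower Bounds in an Investment Game

Consider two players and a single state. Investing yields $1$ if the other player invests and $0$ otherwise. Not investing yields $1/2$. The target is joint investment, which is a strict equilibrium.

We use the following learners. Each signal stores an investment probability $x$, initially $0$. After the signal's $\ell$-th call, $x$ is replaced by the projection onto $[0,1]$ of
$$x+\frac{g}{24\sqrt\ell}.$$
Here $g$ is the expected advantage of investing, payments included, against the opponent's current mixed action. Since $|g|\le3$, each step is at most $1/8$. A *reset* sets $x$ to $0$ instead of making this update.

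This is online gradient ascent [13]. On any stretch between resets that ends at call $\ell$, the mixed actions have regret $O(\sqrt\ell)$. We will reset a signal either at most once, or after calls $1,3,7,\dots$. In both cases its total regret after $\ell$ calls is $O(\sqrt\ell)$. By optional stopping and Jensen's inequality, these are $(C_0,1/2)$-learners for an absolute constant $C_0$.

Let $w_t$ be the expected payment in round $t$ given the past, the signals and the payment rules. Put $W=\sum_{t\le T}w_t$, so that $\mathbb EW=\mathbb EP(T)$. The next lemma shows that raising $x$ requires either help from the opponent or payments that are actually collected.

**Lemma 4.** *Suppose that a signal has $x=0$ after $\ell_0$ calls. Consider its subsequent calls until $x$ first exceeds $1/2$, and assume that this happens with no reset in between. Let $w$ be the sum of $w_t$ over these calls, and $h$ the number of them at which the opponent invests with probability above $1/2$. Then*
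$$h+4w\ge3\sqrt{\ell_0+1}.$$

*Proof.* After the last of these calls that starts with $x\le1/4$, we have $x\le3/8$. The remaining calls start with $x>1/4$ and together raise $x$ by more than $1/8$.

At such a call, the expected payment offered for investing is at most $w_t/x\le4w_t$. If the opponent invests with probability $x'$, then
$$g\le x'-\tfrac12+4w_t\le\mathbf 1\{x'>\tfrac12\}+4w_t .$$
The total increase is therefore at most $(h+4w)/(24\sqrt{\ell_0+1})$. ∎

**Theorem 4.** *There is an absolute constant $C$ such that, in this game, each of the following holds for suitable $(C,1/2)$-learners.*

*(a) Every mediator has $\mathbb E\Delta(T)\ge1/(2\sqrt T)$.*

*(b) Every mediator with public signals and $\mathbb E\Delta(T)\le1/2$ has $\mathbb EP(T)\ge\sqrt T/4$.*

*(c) Fix $m$ and $T$ with $\Lambda:=(T/6)^{4^{-m}}/(2m)\ge1$. Every mediator with at most $m$ signals per player and $\mathbb E\Delta(T)\le1/2$ has $\mathbb EP(T)\ge\Lambda/12$. Here the learners depend on $m$ and $T$ and share a counter.*

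*By (c), keeping the expected gap at most $1/2$ against all $(C,1/2)$-learners on a bounded budget requires $m\ge(\frac12-o(1))\log_2\log T$.*

*Proof.* (a) Use no resets. At the $\ell$-th call of a signal, override its choice by not investing with probability $1/(2\sqrt\ell)$. This adds $O(\sqrt\ell)$ regret, and every round misses the target with probability at least $1/(2\sqrt T)$.

For the other two parts, call a round *high* if one of its two called signals has $x>1/2$, and let $X$ count the high rounds. Any other round misses the target with probability at least $3/4$. Thus $\mathbb E\Delta(T)\le1/2$ implies
$$\mathbb EX\ge T/3.\tag{6}$$

(b) Reset every signal after calls $1,3,7,\dots$. The two players' copies of a public signal then pass together through phases consisting of calls $2^j,\dots,2^{j+1}-1$.

Suppose that a phase contains a high round. Apply Lemma 4 to the first of the two copies to exceed $1/2$ in that phase. For this copy $h=0$, so the sum $w$ of $w_t$ over the phase is at least $\frac34\,2^{j/2}$. Since $2^j\le T$, the phase has at most $2^j\le\frac43w\sqrt T$ rounds. Summing over phases and signals gives $X\le\frac43W\sqrt T$, and (6) proves the claim.

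(c) Define thresholds $B_1=T/(24m)$ and $B_{j+1}=\sqrt{B_j}/(2m)$. Then $4m^2B_j=(mT/6)^{2^{1-j}}$, and so
$$B_1\ge B_2\ge\dots\ge B_{2m}\ge\Lambda^2\ge1 .$$
The players keep a common count $j$ of resets. After each round they examine the two called signals in turn. A signal is reset if it has never been reset and has been called at least $B_{j+1}$ times. Only called signals change, so (L) holds.

After the round of the $j$-th reset, any signal is called at most $\lceil B_{j+1}\rceil\le2B_{j+1}$ more times while still unreset. With $j=0$, the same bound holds from the start.

Let $E$ be the event that some signal has $x>1/2$ after its reset. On $E$, take the first signal to do so, and suppose that its reset was the $j$-th. Until that moment, the opponent invests with probability above $1/2$ only on unreset signals. In Lemma 4 we therefore have $\ell_0\ge B_j$ and $h\le2mB_{j+1}=\sqrt{B_j}$, with $h=0$ if $j=2m$. It follows that $W\ge\sqrt{B_j}/2\ge\Lambda/2$ on $E$.

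Outside $E$, every high round calls an unreset signal, so $X\le2m\cdot2B_1=T/6$. By (6), $\mathbb P(E)\ge1/6$, and hence $\mathbb EW\ge\Lambda/12$.

Finally, a bounded budget forces $\Lambda=O(1)$. This means $\log T=O(4^m\log(2m))$, which gives the last assertion. ∎

**Remark 3.** It is essential that (R) is stated in terms of a signal's own count. Take the constant step size $1/(24\sqrt T)$ and no resets, so that each signal has regret $O(\sqrt T)$. The proof of Lemma 4 shows that $W\ge\frac34\sqrt T$ whenever a high round occurs. By (6), an expected gap of at most $1/2$ then costs at least $\sqrt T/4$, with any number of private signals.

## VI. Conclusion

For players who learn separately on each signal, information design changes the order of the cost of steering. Public signals can require payments of order $\sqrt T$. Private signals reach every strict BCE on a bounded budget, and both the order of the gap and the $\log\log T$ alphabet are optimal in the worst case over square-root-regret learners. With high probability, a single finite paid phase suffices for every limit of strict BCEs, and independent copies with full-support start need no payment.

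Three questions remain open. We do not know whether a finite budget suffices without condition (L), or which non-regular BCEs it can reach. We also do not know whether fewer than $\log\log T$ signals suffice against fully independent copies, since Theorem 4(c) uses a shared counter.
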